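\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ex}{ex}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{Weakened Subtour Elimination Constraints Imply the Matrix-Tree Constraint for Large TSP Instances: The Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} prove that the subtour LP for the Traveling Salesman Problem (TSP) implies the matrix-tree constraint, which asks that the spanning trees of a solution on $n$ vertices have total weight at least $n$. We determine how far their hypothesis can be weakened for large $n$. Keep the degree constraints and the bounds $0\le x_e\le 1$, but require each cut to have weight at least a fixed $\alpha$ instead of $2$. For all sufficiently large $n$, the matrix-tree constraint is still implied if $\alpha>\alpha^*$ and is not implied if $\alpha<\alpha^*$, where $\alpha^*=1.1904\ldots$ solves $(\alpha-1)(3-\alpha^2/2)^2=1$. For convex combinations of 2-factors, the corresponding threshold is exactly $1$.
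\end{abstract}

\section{Introduction and The Threshold}

Relaxations of the Traveling Salesman Problem (TSP) differ largely in how they force a solution to be connected. The subtour LP uses cuts, while semidefinite relaxations often use the Laplacian. Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{CCK} bound its second eigenvalue. De Klerk, Pasechnik, and Sotirov \cite{KPS} bound its principal minors of order $n-1$. For edge weights $x$ on the complete graph $K_n=(V,E)$, their {\bf matrix-tree constraint} reads
\begin{equation}\label{eq:MT}
\tau(x):=\sum_{T\text{ spanning tree}}\ \prod_{e\in T}x_e\ \ge\ n.
\end{equation}
The subtour LP implies both constraints. Goemans and Rendl \cite{GR} prove this for the first, and Gutekunst and Williamson \cite{GW} prove it for the second.

Hamiltonian cycles satisfy (\ref{eq:MT}) with equality, so the bound $n$ in \cite{GW} cannot be raised. We ask instead how much connectivity is needed to reach it. For $0<\alpha\le2$, let $P_n(\alpha)$ be the set of $x\in[0,1]^E$ in which every vertex has weighted degree $2$ and every cut has weight at least $\alpha$. Thus $P_n(2)$ is the feasible region of the subtour LP. Define
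$$m_n(\alpha)=\min_{x\in P_n(\alpha)}\tau(x),\qquad \beta(\alpha)=\frac{\alpha(3-\alpha)}2,\qquad c(\alpha)=(\alpha-1)\left(3-\frac{\alpha^2}2\right)^2.$$
The function $c$ increases on $[1,1.2]$. Let $\alpha^*=1.1904\ldots$ be the point of this interval where it equals $1$.

\begin{thm}\label{thm:main}
Fix $0<\alpha\le2$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $\alpha<1$, then $\beta(\alpha)^{n/3}\le m_n(\alpha)\le O(n\beta(\alpha)^{n/3})$, which is exponentially small.
\item If $\alpha=1$, then $1\le m_n(\alpha)\le 25/4$ for $n\ge8$.
\item If $1<\alpha\le\alpha^*$, then $m_n(\alpha)=(c(\alpha)+o(1))\,n$.
\item If $\alpha>\alpha^*$, then $m_n(\alpha)=n$ for all sufficiently large $n$.
\end{enumerate}
\end{thm}

So for large $n$, the constant $2$ in the subtour elimination constraints can be lowered to $1.191$ with no loss in (\ref{eq:MT}), and it cannot be lowered to $1.190$. The examples for part (iii) have cuts in which one edge outweighs all the others together. This cannot happen in a convex combination of 2-factors, and there the threshold drops. Let $Q_n(\alpha)$ be the set of points of $P_n(\alpha)$ that are convex combinations of 2-factors.

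\begin{thm}\label{thm:factor}
Fix $0<\alpha\le 2$. If $\alpha>1$, then for all sufficiently large $n$ every $x\in Q_n(\alpha)$ satisfies (\ref{eq:MT}). If $\alpha<1$, then the minimum of $\tau$ on $Q_n(\alpha)$ is exponentially small in $n$.
\end{thm}

The proof in \cite{GW} rests on a theorem of Ok and Thomassen \cite{OT} about $k$-edge-connected multigraphs. That theorem gives $m_n(\alpha)\ge n(\alpha/2)^{n-1}$, which is exponentially small for every $\alpha<2$. We know of no earlier result that derives (\ref{eq:MT}) from a fixed $\alpha<2$. A related line of work minimizes the number of spanning trees of a regular graph that is only assumed to be connected. See Alon \cite{Alon}, Kostochka \cite{Kos}, and Xu, Dong, and Xu \cite{XDX} for simple graphs, and Pek\'arek, Sereni, and Yilma \cite{PSY} for multigraphs with unrestricted multiplicities.

Section \ref{sec:pre} collects notation and standard facts. Section \ref{sec:ex} constructs the examples, and Section \ref{sec:proof} proves the matching lower bounds.

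\section{Preliminaries}\label{sec:pre}

A weighted graph $H=(V,x)$ has a weight $x_e\ge0$ on each pair of distinct vertices. For nonempty $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$. We write $H[S]$ for the induced graph and abbreviate $\tau(H[S])$ to $\tau(S)$; a single vertex has $\tau=1$. The contraction $H/S$ drops loops and adds up parallel weights. For a partition $\cP$ of $V$, let $x(\cP)$ be the weight of the edges between different parts.

Let $d_v=x(\delta(v))$. We call $h_v=2-d_v$ the {\bf shortfall} of $v$ and put $h(S)=\sum_{v\in S}h_v$. The {\bf excess} of $S$ is
\begin{equation}\label{eq:ex}
\ex(S):=x(E(S))-|S|+1=1-\frac{x(\delta(S))+h(S)}2 .
\end{equation}
For $0<b<1$, a graph is {\bf $b$-sparse} if all weights are at most $1$ and all nonempty sets have excess at most $1-b$. A set of excess exactly $1-b$ is then {\bf tight}; it has at least three vertices. Throughout,
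$$a=\alpha/2,\qquad \varepsilon=\alpha-1,\qquad B=3-2a^2,\qquad\text{so that}\qquad \beta=a(3-2a),\qquad c=\varepsilon B^2.$$
By (\ref{eq:ex}), every proper induced subgraph of a point of $P_n(\alpha)$ is $a$-sparse.

We use the following standard facts (see \cite{BV,LP,Sch}).
\begin{enumerate}[(A)]
\item The function $\tau$ is nondecreasing and log-concave in $x\ge0$, since it is a principal minor of the Laplacian $L(x)$. Hence its minimum on a polytope is attained at an extreme point. In a connected graph, $\partial\ln\tau/\partial x_{uv}$ is the effective resistance
$$R_{uv}=\frac{\tau(H/\{u,v\})}{\tau(H)}=\max_{g\text{ nonconstant}}\frac{(g_u-g_v)^2}{g^TL(x)g}.$$
\item The spanning trees that are connected on $S$ have total weight $\tau(S)\tau(H/S)$.
\item (Tutte, Nash-Williams.) The vector $x$ dominates a convex combination of spanning trees if and only if $x(\cP)\ge|\cP|-1$ for all $\cP$. We call such a graph {\bf strong}. By (A), it has $\tau\ge1$.
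\item Suppose $H$ consists of $k\ge2$ disjoint connected pieces $K_i$, joined in a ring by $k$ edges of weights $p_i>0$. Let $R_i$ be the effective resistance within $K_i$ between the ends of its two ring edges. A spanning tree either omits one ring edge or separates these two ends within one piece, so
$$\tau(H)=\prod_i p_i\tau(K_i)\cdot\sum_i\left(\frac1{p_i}+R_i\right).$$
\end{enumerate}

\section{Solutions with Few Spanning Trees}\label{sec:ex}

Our first example is a ring of triangles, a weighted version of the ring of near-cliques in Alon \cite{Alon}.

\begin{lm}\label{lm:ring}
Fix $0<\alpha<1$. For $n\ge6$, some $x\in Q_n(\alpha)$ has $\tau(x)=O(n\beta^{n/3})$.
\end{lm}

\begin{proof}
Cut a Hamiltonian cycle $C$ into $\lfloor n/3\rfloor$ paths with $n_i\in\{3,4,5\}$ vertices, where at most one $n_i$ differs from $3$. Closing each path gives a 2-factor $C'$, and $x=aC+(1-a)C'$ lies in $Q_n(\alpha)$. In (D), we have $p_i=a$, $\tau(K_i)=1+(n_i-1)(1-a)$, and $R_i=(n_i-1)/\tau(K_i)$. Hence $\tau(x)=\sum_in_i\prod_{j\ne i}a\tau(K_j)$, and $a\tau(K_j)=\beta$ whenever $n_j=3$.
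\end{proof}

The second example is a long path with a small block at each end, where the two blocks are joined by a light edge.

\begin{lm}\label{lm:path}
For $1\le\alpha\le2$ and $n\ge8$, some $x\in P_n(\alpha)$ has $\tau(x)=c\,(n-7)+B^2+6\varepsilon B$.
\end{lm}

\begin{proof}
Take a path on $n-6$ vertices with ends $v_1,v_2$ and all weights $1$. For $i=1,2$ add vertices $p_i,q_i,r_i$, and set
$$x_{p_ir_i}=x_{r_iq_i}=1,\qquad x_{v_ip_i}=a,\qquad x_{v_iq_i}=x_{p_iq_i}=1-a,\qquad x_{q_1q_2}=\varepsilon.$$
All degrees are $2$. For $\alpha=2$ this is a Hamiltonian cycle. For $\alpha=1$ it is connected and half-integral, so by (\ref{eq:ex}) its cuts have positive integer weights. Since $x$ is affine in $\alpha$, every cut has weight at least $\alpha$.

Each block $\{v_i,p_i,q_i,r_i\}$ has $\tau=(3-2a)+2a(1-a)=B$, and identifying $v_i$ with $q_i$ turns it into a triangle with unit weights. So (D) gives $\tau(x)=\varepsilon B^2(n-7+1/\varepsilon+6/B)$. The case $\varepsilon=0$ follows by continuity.
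\end{proof}

\section{The Matrix-Tree Constraint Under Weakened Cuts}\label{sec:proof}

Following \cite{GW}, we use log-concavity to restrict attention to extreme points. Those at which no cut constraint holds with equality will be covered by the known result.

\begin{thm}[Theorem 1.1 in Gutekunst and Williamson \cite{GW}]\label{thm:GW}
Every $x\in P_n(2)$ has $\tau(x)\ge n$.
\end{thm}

For the other extreme points we prove the following.

\begin{prop}\label{prop:cut}
Fix $1<\alpha\le1.192$. If $x\in P_n(\alpha)$ has a cut of weight exactly $\alpha$, then
$$\tau(x)\ge\min\{n,\ (c-o(1))n\},$$
uniformly in $x$. If also $x\in Q_n(\alpha)$, then $c$ can be replaced by $\beta$.
\end{prop}

We first show that positive excess creates spanning trees (Section \ref{sec:excess}). We then show that the end blocks in Lemma \ref{lm:path} are optimal. This gives a sharp bound for the graph that remains when a path of nearly unit edges is deleted (Section \ref{sec:blocks}). Finally, if $\tau(x)\le n$, then almost all vertices lie on such paths, and summing over the places where a spanning tree can break them gives the factor $n$ (Section \ref{sec:paths}).

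\subsection{Excess and Spanning Trees}\label{sec:excess}

\begin{lm}\label{lm:strong}
A strong graph with weights at most $1$ and excess $\gamma<1$ has $\tau\ge1+2\gamma$.
\end{lm}

\begin{proof}
The strong weightings $x\le1$ are those for which $1-x$ lies in the independence polytope of the cographic matroid of the complete graph. Fixing the total weight gives the base polytope of a truncated polymatroid, whose extreme points are produced by Edmonds' greedy algorithm \cite[Chapters 40 and 44]{Sch}. So an extreme $x$ is a spanning tree with unit weights plus, if $\gamma>0$, one edge of weight $\gamma$. That edge closes a cycle with at least two tree edges. Now apply (A).
\end{proof}

The next lemma is a form of the principal partition of a graph (see Catlin et al.\ \cite{CGHL}).

\begin{lm}\label{lm:dec}
Every weighted graph $H=(V,x)$ has a partition into strong sets $U_0,\dots,U_m$ and numbers $s_1,\dots,s_m\in[0,1)$ with the following properties, where $\Gamma=\sum_i\ex(U_i)$.
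\begin{enumerate}[(a)]
\item $\tau(H)\ge\prod_i\tau(U_i)\prod_js_j$.
\item There is a random spanning tree $T$, with weights $Y$ equal to $s_1,\dots,s_m$ on $m$ of its edges, $1$ on its other edges, and $0$ off $T$, such that $\E Y\le x$.
\item The edges between different $U_i$ have total weight $\sum_js_j$, so $\sum_j(1-s_j)=\Gamma-\ex(V)$. Moreover, $\Gamma\ge\ex(S)$ for every nonempty $S$.
\item For each $0<b<1$, some partition $\cP$ satisfies $\sum_j(b-s_j)_+=b(|\cP|-1)-x(\cP)$.
\end{enumerate}
\end{lm}

\begin{proof}
If $H$ is strong, take $m=0$. Otherwise choose $\cP$ with $|\cP|\ge2$ minimizing the ratio $s=x(\cP)/(|\cP|-1)<1$. Record $|\cP|-1$ copies of $s$ and recurse on each part. By (C), the graph obtained by contracting the parts dominates $s$ times a convex combination of spanning trees. With (A) and (B), this gives (a). Sampling such a tree at each split and in each $U_i$ gives (b), if each contracted edge is lifted to an original edge with probability proportional to weight.

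The first claim in (c) holds by construction. It shows that $x-\E Y\ge0$ has total weight $\Gamma$, and the second claim follows because $Y(E(S))\le|S|-1$. Ratios cannot decrease along the recursion, since otherwise a refinement of $\cP$ would have a smaller ratio. So we may perform just the splits with ratio below $b$, which gives the partition in (d).
\end{proof}

For $0<b<1$, put
$$\lambda_b=\frac{\ln(3-2b)}{1-b},\qquad \mu_b=\frac{-\ln b}{1-b}\le\frac1b .$$
Then $e^{(\lambda_b-\mu_b)(1-b)}=b(3-2b)$, so $\lambda_b\ge\mu_b$ when $b\ge1/2$. By concavity of the logarithm, $1+2\gamma\ge e^{\lambda_b\gamma}$ for $\gamma\in[0,1-b]$, and $s\ge e^{-\mu_b(1-s)}$ for $s\in[b,1]$. The first inequality and Lemma \ref{lm:strong} give
\begin{equation}\label{eq:gain}
\tau(U_i)\ge e^{\lambda_b\ex(U_i)}\qquad\text{whenever $H[U_i]$ is $b$-sparse.}
\end{equation}
Write $s_j=\max\{s_j,b\}\,(1-(b-s_j)_+/b)$ and $\theta=\sum_j(b-s_j)_+$. The second inequality gives
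\begin{equation}\label{eq:loss}
\prod_js_j\ge\Big(1-\frac\theta b\Big)\exp\Big(-\mu_b\Big(\sum_j(1-s_j)-\theta\Big)\Big).
\end{equation}
We record two consequences.

\begin{lm}\label{lm:bulk}
Let $0<\alpha<2$ and apply Lemma \ref{lm:dec} to $x\in P_n(\alpha)$. If $m\ge1$, then all $s_j\ge a$, and
$$\tau(x)\ge\beta^{\Gamma/(1-a)},\qquad \Gamma\le(1-a)n/3.$$
\end{lm}

\begin{proof}
Every nontrivial partition has $x(\cP)\ge a|\cP|$, so $\theta=0$ for $b=a$. Each $U_i$ is $a$-sparse and $\ex(V)=1$. Hence (\ref{eq:gain}) and (\ref{eq:loss}) give $\tau(x)\ge e^{\lambda_a\Gamma-\mu_a(\Gamma-1)}\ge\beta^{\Gamma/(1-a)}$. Only parts with at least three vertices have positive excess, which bounds $\Gamma$.
\end{proof}

\begin{lm}\label{lm:root}
Let $1/2\le b<1$ and $0\le t\le b$. Suppose that $H-o$ is $b$-sparse for a vertex $o$, and that for each $Z\subseteq V-o$ the edges meeting $Z$ have weight at least $|Z|-t$. Then $\tau(H)\ge1-t/b$.
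\end{lm}

\begin{proof}
If $Z_1,\dots,Z_k$ are the parts of a partition $\cP$ that avoid $o$, then the hypothesis for their union gives $x(\cP)\ge\sum_i(1-\ex(Z_i))-t\ge bk-t$. Apply Lemma \ref{lm:dec}, with $o\in U_0$. We get $\theta\le t$ and $\sum_j(1-s_j)\le\sum_{i\ge1}\ex(U_i)+t$. Using $\tau(U_0)\ge1$, (\ref{eq:gain}), (\ref{eq:loss}), and $\mu_b\le\min\{\lambda_b,1/b\}$,
\[\tau(H)\ge\Big(1-\frac\theta b\Big)e^{-\mu_b(t-\theta)}\ge\Big(1-\frac\theta b\Big)\Big(1-\frac{t-\theta}b\Big)\ge1-\frac tb.\qedhere\]
\end{proof}

\subsection{The End Blocks}\label{sec:blocks}

The constant $\alpha^*$ comes from the following inequality. For $1<\alpha<4/3$, a block of Lemma \ref{lm:path} attains equality in it, with $o=v_i$, $b=a$, and $\rho=\varepsilon$.

\begin{lm}\label{lm:block}
Let $1/2\le b<1$, let $o$ be a vertex of $H$, and let $U=V-o$. Suppose that $H[U]$ is $b$-sparse and contains a tight set, that $d_o\le2b$ and $d_v\le2$ for all $v\in U$, and that $\rho:=h(U)<b$. Then
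$$\tau(H)\ge6b-2b^2-3\rho.$$
\end{lm}

\begin{proof}
Let $\sigma=2b-\rho>b$. The claimed bound equals $3\sigma-2b^2=(3-2b)\sigma+2b(\sigma-b)$. We use induction on $|U|$.

\medskip\noindent\emph{Step 1: some proper subset $W$ of $U$ is tight.}
Write $\ex(U)=1-b-t$. By (\ref{eq:ex}), $\sigma+2t=d_o\le2b$. For $Z\subseteq U\setminus W$, sparsity gives $x(E(U))-x(E(U\setminus Z))\ge|Z|-t$. So Lemma \ref{lm:root} applies to $H[U]/W$, with the contracted vertex as root, and
$$\tau(H/W)\ge d_o\,\tau(H[U]/W)\ge(\sigma+2t)(1-t/b)\ge\sigma.$$
Let $O=V\setminus W$ and $\rho'=h(U\setminus W)$. For $Z\subseteq U\setminus W$, the edges of $H[O]$ meeting $Z$ have weight
$$2|Z|-h(Z)-\big(x(E(Z\cup W))-x(E(W))\big)\ge|Z|-\rho',$$
because $W$ is tight. Thus $\tau(O)\ge r:=1-\rho'/b$ by Lemma \ref{lm:root}. The contracted vertex of $H/O$ has degree $\sigma'=\sigma+\rho'\le2b$, so induction gives $\tau(H/O)\ge(3-2b)\sigma'+2b(\sigma'-b)$. Also $\tau(W)\ge3-2b$. Indeed, sparsity and tightness give $x(\cP)\ge b(|\cP|-1)$ for all partitions of $W$, so in Lemma \ref{lm:dec} for $H[W]$ we have $\theta=0$ and $\Gamma\ge1-b$. Then (\ref{eq:gain}) and (\ref{eq:loss}) give $\tau(W)\ge e^{\lambda_b\Gamma-\mu_b(\Gamma-1+b)}\ge3-2b$.

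Now count the spanning trees that are connected on $W$, and those that are connected on $O$ but not on $W$:
\begin{align*}
\tau(H)&\ge\tau(W)\tau(H/W)+\tau(O)\big(\tau(H/O)-\sigma'\tau(W)\big)\\
&\ge(\sigma-r\sigma')\tau(W)+r\,\tau(H/O)\\
&\ge(3-2b)\sigma+2br(\sigma'-b).
\end{align*}
The last line uses $\sigma-r\sigma'=\rho'(\sigma'/b-1)\ge0$. Since $br(\sigma'-b)=b(\sigma-b)+\rho'(2b-\sigma')\ge b(\sigma-b)$, the bound follows.

\medskip\noindent\emph{Step 2: $|U|=3$.}
Here $U$ is tight. Let $1-u_i$ be the weight of the edge of $U$ opposite vertex $i$, so that $u_i\ge0$ and $\sum_iu_i=b$. Let $X$ be the weighted adjacency matrix of $U$. Then $\det(2I-X)=6b-b^2-\sum_iu_i^2+2u_1u_2u_3$, and the matrix-tree theorem gives
$$\tau(H)=\det(2I-X)-\sum_ih_i\big(4-(1-u_i)^2\big)+2\sum_{i<j}h_ih_j-h_1h_2h_3.$$
With $w_i=u_i+h_i$, this rearranges to
$$\tau(H)-(6b-2b^2-3\rho)=\Big(b^2+\rho^2-\sum_iw_i^2\Big)-h_1h_2h_3+2u_1u_2u_3+\sum_ih_iu_i^2.$$
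Vertex $i$ has degree $2-b+u_i$ within $U$, so $w_i\le b$. Also $\sum_iw_i=b+\rho\le2b$. Assume $w_1\ge w_2\ge w_3$, and move all of $w_3$ onto $w_1$ and $w_2$ while keeping both at most $b$. This raises the sum of squares by at least $2w_2w_3-w_3^2\ge w_2w_3$, to a value that is at most $b^2+\rho^2$. So the term in parentheses is at least $w_2w_3\ge h_1h_2h_3$, as needed.

\medskip\noindent\emph{Step 3: reduction to a ring.}
We may now assume that $U$ is tight and $|U|\ge4$. We may also assume $\rho>0$, by lowering an edge at $o$ slightly and taking a limit. Treat the weights in $E(U)$, the weights $z_v=x_{ov}$, and the shortfalls $h_v$ as nonnegative variables. They are subject to $b$-sparsity and the equations
$$\sum_{u\in U-v}x_{uv}+z_v+h_v=2\quad(v\in U),\qquad \ex(U)=1-b,\qquad h(U)=\rho.$$
These imply $\sum_vz_v=\sigma$. By (A), we may take $H$ to be an extreme point of this polytope. By Step 1, we may assume that no proper subset of $U$ is tight.

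Call a triangle in $U$ {\bf dense} if it has positive excess. Suppose that an edge of $U$ of weight $1$ lies in no dense triangle. Contracting it creates no weight above $1$ in $U$, preserves the other hypotheses and $\rho$, and does not increase $\tau$, so induction applies. Hence we may assume that every edge of $U$ of weight $1$ lies in a dense triangle.

Dense triangles are vertex-disjoint. They cannot share exactly one vertex, as each gives it degree more than $1$. They cannot share an edge $uv$, as their weights would sum to at most $d_u+d_v\le4$. Partition $U$ into {\bf beads}: the dense triangles and the remaining single vertices. A {\bf link} is an edge of positive weight between two beads; its weight is below $1$. A {\bf port} is a positive variable $z_v$ or $h_v$.

For a bead $K$ we have $\ex(U\setminus K)<\ex(U)$, which says that
\begin{equation}\label{eq:links}
\text{the links at $K$ have total weight greater than }1-\ex(K).
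\end{equation}
If $K=\{1,2,3\}$ is a triangle, let $y_i$ be the total weight of the links and ports at $i$. Then $y_1=x_{23}-\ex(K)\le1-\ex(K)$, and similarly for $y_2,y_3$, and $y_1+y_2+y_3=2(1-\ex(K))$. So by (\ref{eq:links}), every bead of either kind has at least two links.

We now count variables, as Boyd and Pulleyblank \cite{BP} do for the subtour LP. The number of variables strictly between their bounds is at most the number of equations involving them. A triangle with $0$, $1$, or $2$ unit edges has $3$, $2$, or $1$ such edge variables and $3$, $3$, or $2$ such degree equations. If there are $k$ beads, of which $k_0$ are triangles without a unit edge, then
$$\#\text{links}+\#\text{ports}\le k-k_0+2.$$
There are at least $k$ links and two ports, so equality holds throughout and $k_0=0$. Thus every bead has exactly two links, and there are exactly two ports, of weights $\sigma$ and $\rho$. A tight set is connected, so the beads form a ring. Since $o$ has only one neighbor, $\tau(H)=\sigma\tau(U)$.

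\medskip\noindent\emph{Step 4: the ring.}
Label each triangle $K$ so that $x_{23}=1$. Then $y_1=y_2+y_3=1-\ex(K)$, and by (\ref{eq:links}) exactly one link is at vertex $1$. So the difference of the two link weights is a signed sum of the ports at $K$. At a single vertex, the links and ports sum to $2$. In particular, a bead without a port is a triangle with two links of some equal weight $p$. Its edges have weights $1,1,1-p$, and $p\ge b$.

If both ports were at one bead, all links would be equal. This is impossible at a triangle since $\sigma>\rho>0$, and at a single vertex it contradicts (\ref{eq:links}) since $\sigma+\rho\ge1$. So the ports are at different beads, which are joined by two arcs with link weights $p\le q<1$. A port at a triangle has weight $q-p$, and a port at a single vertex has weight $2-p-q>q-p$. As $\sigma>\rho$, the port $\sigma$ is at a single vertex and the port $\rho$ is at a triangle $K$. Let $t=1-\sigma$. Then $0<t<1-b$ by (\ref{eq:links}) and $\sigma>b$, and
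$$p+q=1+t,\qquad q=b+t.$$

We can label $K$ so that the link $q$ is at vertex $1$, the link $p$ is at vertex $2$, and $(y_1,y_2,y_3)=(q,q-w,w)$ with $w\in\{0,\rho\}$. Then $x_{23}=1$, $x_{13}=1-w$, and $x_{12}=1-q+w$. This gives $\tau(K)=3-2q+wp$ and $\tau(K/\{1,2\})=2-w$. Each triangle without a port, together with one of its links $p'\in[b,1)$, contributes a factor $p'(3-2p')\ge1$ to the product in (D) and a positive term to the sum. Omitting these contributions,
$$\tau(U)\ge(3-2q+wp)(p+q)+pq(2-w)\ge3(p+q)-2q^2.$$
Therefore
\[\sigma\tau(U)-(3\sigma-2b^2)\ge t\big((1-t)(3-4b-2t)+2b^2\big)\ge t(1-2b+2b^2)\ge0.\qedhere\]
\end{proof}

We next apply this bound on both sides of a minimum cut.

\begin{lm}\label{lm:two}
Fix $1/2<a\le0.596$. Let $H$ run through a sequence of weighted graphs with degrees at most $2$, each having two distinct terminals $o_1,o_2$. Suppose that
\begin{enumerate}[(i)]
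\item $H$ is $a'$-sparse with $a'=a-o(1)$, and some set has excess at least $1-a-o(1)$;
\item each terminal has degree $1+o(1)$, and the other vertices have total shortfall $o(1)$.
\end{enumerate}
Then $\tau(H)\ge c-o(1)$. If all cuts of $H$ have weight at least $a$, then $\tau(H)\ge\beta-o(1)$.
\end{lm}

\begin{proof}
By (\ref{eq:ex}), $\ex(V)=o(1)$, a set $S$ with no terminal has $x(\delta(S))\ge2a'-h(S)$, and a set with one terminal has $x(\delta(S))\ge\varepsilon-o(1)$. So the minimum cut weight $\kappa$ is at least $\varepsilon-o(1)$. We compare $\kappa$ with $2.4\varepsilon$, which is below $0.47$.

\medskip\noindent\emph{Case 1: $\kappa\le2.4\varepsilon$.}
A minimum cut has sides $S_1\ni o_1$ and $S_2\ni o_2$, and neither is a single vertex. In $H[S_i]$, the vertex $o_i$ has degree at most $1+o(1)$, and $U=S_i-o_i$ has shortfall $\rho\le\kappa+o(1)<1/2$. Thus $\ex(U)>0$ by (\ref{eq:ex}). Let $1-b$ be the largest excess of a subset of $U$, so that $a'\le b<1$. Lemma \ref{lm:block} gives
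$$\tau(S_i)\ge6a-2a^2-3\kappa-o(1)=B-3(\kappa-\varepsilon)-o(1).$$
Hence $\tau(H)\ge\kappa\,\tau(S_1)\tau(S_2)\ge\kappa(B-3(\kappa-\varepsilon))^2-o(1)$. The main term is log-concave in $\kappa$ on $[\varepsilon,2.4\varepsilon]$ and equals $\varepsilon B^2=c$ at $\kappa=\varepsilon$. It is also at least $c$ at $\kappa=2.4\varepsilon$, because $4.2\varepsilon/B<0.353<1-2.4^{-1/2}$. So $\tau(H)\ge c-o(1)$.

\medskip\noindent\emph{Case 2: $\kappa>2.4\varepsilon$.}
Apply Lemma \ref{lm:dec} with $b=a'$. At most two parts of a partition contain terminals, so every nontrivial partition has $x(\cP)\ge a'(|\cP|-2)+\kappa-o(1)$. Hence $\theta\le(a-\kappa)_++o(1)$. Also $\Gamma\ge1-a+\theta-o(1)$. This follows from (i) if $\theta=0$, and from $\sum_j(1-s_j)\ge1-a'+\theta$ if $\theta>0$. By (\ref{eq:gain}) and (\ref{eq:loss}),
$$\tau(H)\ge\Big(1-\frac\theta{a'}\Big)e^{(\lambda_{a'}-\mu_{a'})\Gamma+\mu_{a'}\theta-o(1)}\ge\varphi(a-\theta)-o(1),\qquad\text{where }\varphi(r)=re^{\lambda_a(1-r)}.$$
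Since $1.38<\lambda_a<1.47$, the function $\varphi$ increases on $[0,a]$. So $\tau(H)\ge\varphi(\min\{\kappa,a\})-o(1)$. As $\varphi(a)=\beta$, this proves the last claim of the lemma.

It remains to check that $\varphi(2.4\varepsilon)\ge\varepsilon B^2$, that is,
$$\ln2.4+\lambda_a(1-2.4\varepsilon)-2\ln B\ge0.$$
At $a=0.596$ the left side exceeds $0.875+0.790-1.657>0$. From $\lambda_a=\int_0^2(1+(1-a)u)^{-1}du$ we get $0\le d\lambda_a/da\le2$. So the left side has derivative at most $2-4.8\lambda_a+8a/B<0$ on $[0.5,0.596]$, and it is positive on that whole interval.
\end{proof}

\subsection{Long Paths}\label{sec:paths}

For $x\in P_n(\alpha)$, let $F=\{e:x_e>2/3\}$. This graph has maximum degree at most $2$. We call all other edges {\bf chords}, and we call $1-x_e$ the {\bf deficiency} of an edge $e\in F$.

\begin{lm}\label{lm:stab}
Fix $1<\alpha<2$. If $x\in P_n(\alpha)$ and $\tau(x)\le n$, then each of
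$$n-|F|,\qquad\sum_{e\in F}(1-x_e),\qquad\sum_{f\notin F}x_f,\qquad\sum_{f\notin F}x_fR_f$$
is $O(\log^2n)$.
\end{lm}

\begin{proof}
Take $T$ and $Y$ from Lemma \ref{lm:dec}. Since $\beta>1$, Lemma \ref{lm:bulk} shows that $\sum_j(1-s_j)$ and $-\sum_j\ln s_j$ are $O(\log n)$. Let $\nu_1,\dots,\nu_{n-1}>0$ be the eigenvalues of $M=L(x)^{-1/2}L(Y)L(x)^{-1/2}$ on the space orthogonal to the constants. Consider the log-determinant divergence $D=\sum_i(\nu_i-1-\ln\nu_i)\ge0$. We have $\E Y\le x$ and $\det M=\prod_js_j/\tau(x)$, so $\E D=O(\log n)$.

The function $\nu-1-\ln\nu$ is at least $(\nu-1)^2/4$ for $\nu\le2$, and at least $(\nu-1)/4$ for $\nu>2$. Split $M-I$ according to these two ranges. Since $L(x)$ has operator norm at most $4$, we obtain
\begin{equation}\label{eq:split}
L(Y)-L(x)=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_{\mathrm{Frob}}\le8\sqrt D,\qquad\|\Delta_2\|_{\mathrm{trace}}\le16D.
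\end{equation}
Some outcome has $D=O(\log n)$, and hence $\sum_e(x_e-Y_e)^2=O(\log^2n)$. All but $O(\log n)$ edges of $T$ have $Y_e\ge5/6$. Therefore $|F|\ge n-O(\log^2n)$.

For an arbitrary outcome, let $N=|F\setminus T|$. The adjacency matrix of $F\setminus T$ has Frobenius norm $\sqrt{2N}$ and operator norm at most $2$. Taking its inner product with (\ref{eq:split}) gives $4N/3\le8\sqrt{2ND}+32D$, so $N=O(D)$. It follows that
$$\sum_{e\in F}(1-x_e)\le\E\sum_{e\in F}(1-Y_e)\le\E N+\sum_j(1-s_j)=O(\log n).$$
Since $x(E)=n$, the third bound follows from the first two.

Finally, let $x'$ and $Y'$ be obtained from $x$ and $Y$ by halving the weights of all chords. Then $x'\ge\E Y'$ and $\E|T\setminus F|=n-1-|F|+\E N=O(\log^2n)$. So (A) gives $\ln\tau(x')\ge\E\ln\tau(Y')\ge-O(\log^2n)$. Concavity at $x$ gives $\ln\tau(x')\le\ln\tau(x)-\frac12\sum_{f\notin F}x_fR_f$, which proves the last bound.
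\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:cut})]
Assume that $\tau(x)\le n$, and let $x(\delta(S))=\alpha$. Put $\ell=\lfloor n^{1/6}\rfloor$.

\medskip\noindent\emph{Choosing segments.}
The graph $(V,F)$ has $n-|F|$ path components, and each non-spanning cycle in it has total deficiency at least $a$. By Lemma \ref{lm:stab}, it has $O(\log^2n)$ components. So all but $O(\ell^2\log^2n)$ vertices can be covered by disjoint paths of $F$ with $\ell^2$ vertices each, which we call segments. Discard every segment that meets chords of total weight more than $\ell^{-2}$; there are $O(\ell^2\log^2n)$ of these. Since $\alpha<4/3$, at most one segment meets both $S$ and $V\setminus S$, and we discard it too. The remaining segments cover $n-o(n)$ vertices.

Choose $j$ uniformly from $\{\ell,\dots,2\ell-1\}$ and remove $j$ vertices from both ends of each remaining segment. Call the resulting paths {\bf cores}; they also cover $n-o(n)$ vertices. Exactly two edges of $F$ leave a core $J$, and we call them its boundary edges. Let $\eta_J$ be their total deficiency plus the weight of the chords in $\delta(J)$, and let $\eta=\sum_J\eta_J$.

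We claim that $\E\eta=o(1)$. An edge of $F$ is a boundary edge with probability at most $1/\ell$. Next, let $f=uv$ be a chord such that $u$ lies in a core for some $j$, and let $I$ be the segment of $u$. Let $r$ be the minimum of $\ell$ and the distance from $u$ to $v$ along $I$, with $r=\ell$ if $v\notin I$. The core of $I$ contains $u$ but not $v$ with probability at most $r/\ell$. Define $g_w=(1-\mathrm{dist}_I(u,w)/r)_+$ on $I$ and $g=0$ elsewhere. Then $g_u-g_v=1$ and $g^TL(x)g\le2/r+\ell^{-2}\le3/r$, so $r\le3R_f$ by (A). Summing and using Lemma \ref{lm:stab} gives $\E\eta=O(\ell^{-1}\log^2n)$. Fix a value of $j$ for which $\eta\le\E\eta$.

\medskip\noindent\emph{Forests inside a core.}
Let $w\le\ell^{-2}$ be the weight of the chords inside a core $J$. By (\ref{eq:ex}), $|\ex(J)|\le\eta_J$. The path edges of $J$ have total deficiency $w-\ex(J)$, so the product of their weights is at least $1-w-\eta_J$. Each chord inside $J$ can be exchanged for at least two path edges. Therefore
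\begin{equation}\label{eq:core}
\tau(J)\ge(1-w-\eta_J)(1+2w)\ge1-2\eta_J.
\end{equation}

\medskip\noindent\emph{Removing a core.}
For a core $J$, form $H_J$ by deleting all chords that leave any core, deleting $J$, and contracting each other core to a vertex. Its terminals are the outer ends of the boundary edges of $J$. A contracted core has two distinct neighbors, so $H_J$ has weights at most $1$ and degrees at most $2$. Since $\eta=o(1)$, condition (ii) of Lemma \ref{lm:two} holds.

The excess of a set in $H_J$ differs by at most $2\eta$ from the excess of its preimage, which is a proper subset of $V$. Moreover, one of $S$ and $V\setminus S$ avoids $J$, splits no core, and has excess $1-a$. So condition (i) holds as well. Applying the lemma to the worst $x$ and $J$ for each $n$, we get $\tau(H_J)\ge c-o(1)$ uniformly.

Suppose that $x\in Q_n(\alpha)$. A 2-factor meets each cut in an even number of edges, so no edge outweighs the rest of a cut containing it. A cut of $H_J$ that separates the terminals lifts to a cut of $K_n$ by adding one boundary edge of $J$ and some deleted chords. Its weight in $H_J$ is therefore at least $1-2\eta$. All other cuts of $H_J$ have weight at least $2a-o(1)$. So in this case $\tau(H_J)\ge\beta-o(1)$.

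\medskip\noindent\emph{Counting.}
Combine a spanning tree of $H_J$, a spanning tree of each other core, both boundary edges of $J$, and all but one of the $|J|-1$ path edges of $J$. The result is a spanning tree of $K_n$, and $J$ is the only core on which it is disconnected. So no tree arises twice, and (\ref{eq:core}) gives
$$\tau(x)\ge\sum_J\tau(H_J)\,(1-2\eta)\,(1-\eta)\,(|J|-1)(1-\ell^{-2}-\eta)\ge(1-o(1))\,n\min_J\tau(H_J).$$
Both claims follow.
\end{proof}

We can now assemble the main results.

\begin{proof}[Proof (of Theorem \ref{thm:main})]
Let $\alpha\le1$, so that $\beta\le1$. A strong point of $P_n(\alpha)$ has $\tau\ge1$, and every other point has $\tau\ge\beta^{n/3}$ by Lemma \ref{lm:bulk}. Together with Lemmas \ref{lm:ring} and \ref{lm:path}, this proves (i) and (ii).

Let $1<\alpha\le1.192$. By (A), $m_n(\alpha)$ is attained at an extreme point $x$. If no cut has weight exactly $\alpha$, then $x$ is an extreme point of the polytope given by the degree constraints and $0\le x\le1$. Such points are half-integral (Balinski \cite{Bal}). By (\ref{eq:ex}), every cut then has integer weight, and this weight exceeds $1$. So $x\in P_n(2)$, and $\tau(x)\ge n$ by Theorem \ref{thm:GW}. Otherwise Proposition \ref{prop:cut} applies. In both cases
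$$m_n(\alpha)\ge\min\{n,\ (c-o(1))n\}.$$
For $\alpha\le\alpha^*$, this and Lemma \ref{lm:path} give (iii). For $\alpha^*<\alpha\le1.192$ we have $c>1$, so $m_n(\alpha)\ge n$ for large $n$. This extends to all larger $\alpha$ because $P_n(\alpha)$ shrinks as $\alpha$ grows. A Hamiltonian cycle gives equality, which proves (iv).
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:factor})]
Lemma \ref{lm:ring} covers $\alpha<1$. For $\alpha>1$ we may assume $\alpha\le1.192$, and it suffices to consider an extreme point $x$ of $Q_n(\alpha)$. If no cut has weight exactly $\alpha$, then $x$ is a connected 2-factor, so $\tau(x)=n$. Otherwise Proposition \ref{prop:cut} gives $\tau(x)\ge n$ for large $n$, because $\beta>1$.
\end{proof}

\begin{rem}
The bounds $x_e\le1$ are essential. For even $n$, give the edges of a Hamiltonian cycle weights $a$ and $2-a$ alternately. All degrees are $2$ and all cuts have weight at least $\alpha$, yet $\tau=n(a(2-a))^{n/2-1}<n$ for every $\alpha<2$.
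\end{rem}

\section{Conclusion}

Theorem \ref{thm:main} measures the slack in the implication of \cite{GW}. For large $n$, the matrix-tree constraint cuts off no fractional 2-factor whose minimum cut is at least $1.191$, and this is false for $1.190$. After scaling, the theorem also applies to multigraphs. There is an absolute constant $n_0$ such that every loopless $2k$-regular multigraph on $n\ge n_0$ vertices, with edge multiplicities at most $k$ and edge-connectivity at least $1.191k$, has at least $nk^{n-1}$ spanning trees. The theorem of \cite{OT}, which makes no assumption on degrees or multiplicities, needs edge-connectivity $2k$ to reach this count.

Our argument gives no explicit $n_0$. We also leave open whether (\ref{eq:MT}) holds exactly at the two thresholds, and in particular whether $m_n(\alpha^*)=n$ for every $n$.

\end{document}
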